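# Exact Recovery from $2k$ Measurements by $\ell_1$-Minimization through a Linear Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse vector in $\mathbb R^n$ is determined by $2k$ suitable linear measurements, but $\ell_1$-minimization needs order $k\log(n/k)$ of them to find all such vectors, whatever the matrix. Welper proposed to minimize the $\ell_1$-norm behind a linear layer $x=Xz$. This solves a restricted class of problems for matrices without the restricted isometry property.

We ask whether one layer of polynomial width can serve all $k$-sparse vectors. For the first $2k$ moments it can, if the objective contains a second $\ell_1$-term. Thus a linear program of polynomial size recovers every signed $k$-sparse vector exactly from the least possible number of measurements. The second term can be dropped if the matrix has $k^{O(1)}$ further independent rows, regardless of $n$. For general integer matrices, such programs exist precisely when a small circuit can locate the large entries from rounded data.

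## 1 Introduction

A $k$-sparse vector $x\in\mathbb R^n$ is determined by $b=Ax$ as soon as any $2k$ columns of $A\in\mathbb R^{m\times n}$ are independent. This requires $m\ge 2k$, and equality is attained by the *moment matrix*
$$V=(j^l)_{0\le l<2k,\ 1\le j\le n}.$$
Convex decoding has so far been more expensive. If
$$\min_x\|x\|_1\quad\text{subject to}\quad Ax=b \tag{1}$$
recovers all $k$-sparse vectors, with $k\ge2$, then $m\gtrsim k\log(n/k)$ [10, 17]. This holds for every matrix, and hence for every choice of column weights.

Welper [23, 24] studies matrices for which sparse solutions are unique although (1) may fail. He replaces (1) by
$$\min_{z\in\mathbb R^p}\|z\|_1\quad\text{subject to}\quad AXz=b \tag{2}$$
and returns $Xz$. The linear layer $X\in\mathbb R^{n\times p}$ is learned from easy training problems. The guarantee covers the signals that combine a few of its columns, which form a small part of all sparse vectors.

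It is natural to ask whether this restriction is necessary. *Can a single layer of polynomial width solve every problem that has a $k$-sparse solution?* The difficulty lies in the width. If $X$ could have a column $y/\|Ay\|_2$ for every $k$-sparse $y\neq0$, then uniqueness and strict convexity would give a positive answer at once.

Along with (2) we consider the variant
$$\min_{z\in\mathbb R^p}\|z\|_1+\|Cz\|_1\quad\text{subject to}\quad AXz=b, \tag{3}$$
and prove the following.

- For $A=V$, a program (3) of width $p=k^{O(1)}n$ recovers all $k$-sparse vectors.
- If $V$ is extended by any $k^{O(1)}$ independent rows, the same holds for Welper's program (2).
- For every integer matrix, the least size of such a program (3) is polynomially equivalent to the circuit size needed to locate large entries from rounded measurements.

Recovery from $2k$ moments is classically done by Prony's method [11, Chapter 2], which is algebraic. Linear programming succeeds with $2k+1$ moments for *non-negative* vectors [9, 12]. For signed vectors, the convex theory of super-resolution assumes a separated support [4]. Changes of basis and enlarged dictionaries extend the reach of $\ell_1$-methods for structured random designs [15], and for arbitrary designs with random supports [5]. Learned decoders for coherent matrices are studied in [25]. To our knowledge, no norm with a polynomial size convex description was known to recover all signed $k$-sparse vectors from a number of measurements independent of $n$.

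Section 2 describes the algorithms that we encode in the layer, and Section 3 relates the construction to neural networks. The results are stated in Section 4 and proven in Section 5.

## 2 Problem Setup and Algorithms

**Recovery through a Layer.** We assume $n>2k$ throughout.

**Definition 2.1.** The pair $(X,C)$ *recovers* $x$ if (3) with $b=Ax$ is feasible and every minimizer satisfies $Xz=x$. The layer $X$ recovers $x$ if $(X,0)$ does.

Suppose that any $k$ columns of $A$ are independent. We fix an integer $\Lambda\ge1$ with
$$\|y\|_\infty\le\Lambda\|Ay\|_\infty,\qquad \|Ay\|_1\le\Lambda\|y\|_\infty\qquad\text{for all $k$-sparse }y, \tag{4}$$
and set $\eta=1/(2\Lambda)$. For integer $A$, Cramer's rule allows $\log\Lambda$ to be polynomial in the bit size of $A$.

**Locating Large Entries.** Our starting point is a discrete and approximate task. A *digit circuit* in base $Q\ge2$ is a straight-line program on values in $\{0,\dots,Q-1\}$, in which each gate is an arbitrary function of at most three earlier values. Its *size* is the number of inputs, gates and outputs. For $Q=2$ this is a Boolean circuit. We describe a set $T\subseteq\{1,\dots,n\}$ by its power sums
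$$\pi(T)=\Big(\sum_{j\in T}j^l\Big)_{l=0}^{2k}.$$

**Definition 2.2.** Let $\delta=4Q^{-W}\le1$. A *locator* for $(A,k)$ is a digit circuit that reads the digits of integers $N_1,\dots,N_m\in[0,Q^W)$, which represent the data $\tilde b_l=\delta N_l-2$. Whenever $y$ is $k$-sparse and $\|Ay-\tilde b\|_\infty\le\delta$, it must return the digits of $\pi(T)$ for a set $T$ with
$$\{j:|y_j|\ge\eta\}\subseteq T\subseteq\operatorname{supp}y. \tag{5}$$

For example, any circuit that computes $y$ from $\tilde b$ up to error $\eta/3$ yields a locator by thresholding at $\eta/2$.

**From Approximate to Exact Recovery.** A locator misses entries below its precision, and the entries of $x$ may have arbitrarily different sizes. Algorithm 1 therefore removes what has been found, by a fit over the reals, and applies the locator to the rescaled residual.

It uses a routine $\mathrm{Candidates}(r)$, built from the locator in Section 5.2. The routine returns $m(m+1)$ pairs $(\omega,T)$, each consisting of a real number and a set. For $r=Ay$ with $k$-sparse $y$, they satisfy:

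- **(C1)** Every $T$ is contained in $\operatorname{supp}y$.
- **(C2)** If $y\ne0$, some pair has $|\omega|=\|r\|_\infty$ and $T\supseteq\{j:|y_j|\ge\eta\|r\|_\infty\}$.

> **Algorithm 1:** $\mathrm{ExactRecovery}(b)$.
>
> Set $u=0$ and start with an empty list $\mathcal L$. For $\rho=1,\dots,k$:
> 1. Append $\mathrm{Candidates}(b-Au)$ to $\mathcal L$.
> 2. Set $w=2^\rho\Lambda\sum_{(\omega,T)\in\mathcal L}|\omega|\,1_T$.
> 3. Let $u$ be any minimizer of $\|b-Au\|_1$ subject to $|u_j|\le w_j$ for all $j$.
>
> Return $u$.

**A Locator for Moments.** For $V$ we take $\Lambda=(2n)^{2k}$ and $\theta_i=\eta\Lambda^{-6i}$. Algorithm 2 is Prony's method together with a test that certifies its output. Data are indexed from $0$, and $\|\cdot\|$ denotes the maximal absolute row sum of a matrix.

> **Algorithm 2:** $\mathrm{LocateMoments}(\tilde b)$.
>
> For $0\le i\le k$ and $1\le s\le k$, let $\theta=\theta_i$ and $\tilde H=(\tilde b_{a+a'})_{0\le a,a'<s}$. The pair $(i,s)$ *passes* if:
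> 1. $\tilde H$ is invertible and $\|\tilde H^{-1}\|\le2\Lambda/\theta$.
> 2. The nearest integers $q_0,\dots,q_{s-1}$ to the entries of $-\tilde H^{-1}(\tilde b_s,\dots,\tilde b_{2s-1})^T$, together with $q_s=1$, satisfy $\sum_a|q_a|\le\Lambda$.
> 3. $|\sum_{a\le s}q_a\tilde b_{l+a}|\le2\theta\Lambda^{-4}$ for $0\le l<k$.
>
> For the first pair that passes, return the power sums of the roots of $q(t)=\sum_aq_at^a$, computed by Newton's identities. If no pair passes, return $\pi(\emptyset)=0$.

**Summary.** Neither algorithm is run at decoding time. Both are compiled into fixed matrices $X$ and $C$, and the measurements enter only as the right hand side of (2) or (3). Algorithm 2 never computes a root. That step is left to $\ell_1$-minimization, which keeps the number of rows of $C$ independent of $n$.

## 3 Comparison with Neural Networks

The discussion in [23, Section 3] leaves open how much an added linear layer can contribute to an optimization problem. For decoding, its effect is that of a deep non-linear network. Linear programs are known to evaluate Boolean circuits [8], and parametric convex programs can represent piecewise linear maps [1, 13]. Objectives with several $\ell_1$-terms appear in multi-layer basis pursuit [21]. Our setting imposes three further requirements.

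- **Exactness.** Networks without biases can approximate sparse recovery to any fixed accuracy [2]. We need polynomial size and no error for all real inputs. Algorithm 1 provides this. It is related to iterative support detection [22].
- **Symmetry.** The minimizers of (3) change sign and scale with $b$, so constants and ReLU units are unavailable. We let a measurement play the role of the constant $1$, and try each measurement in turn.
- **Few constraints.** Program (2) has only $m$ equality constraints. We use activation functions with many pieces, each of which costs two constraints.

To round the data we use digit extraction in the manner of [3]. As in [18], shifted copies compensate for the regions in which continuous rounding fails.

## 4 Main Result

The letter $c$ and the implied constants are absolute. All three theorems rest on the following reduction.

**Proposition 4.1.** *Let $A\in\mathbb Z^{m\times n}$ satisfy (4) and have a locator of size $G$ in base $Q$. Then there are $X\in\mathbb Q^{n\times p}$ and $C\in\mathbb Q^{m_0\times p}$, with*
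$$m_0=O\big(km^2(G+k^2)\big),\qquad p=O\big(km^2(GQ^3+kn)\big),$$
*that have the following property. For every $k$-sparse $x\in\mathbb R^n$ there is a $z^*$ with $Xz^*=x$, $Cz^*=0$ and*
$$\|z\|_1+\|Cz\|_1\ge\|z^*\|_1+\|Xz-x\|_1\qquad\text{whenever }AXz=Ax. \tag{6}$$
*In particular, $(X,C)$ recovers all $k$-sparse vectors. The pair is computable in polynomial time from $A$, $\Lambda$ and the gate tables of the locator.*

**Theorem 4.2.** *For all $n>2k$ there is a rational pair $(X,C)$ that recovers every $k$-sparse $x\in\mathbb R^n$ from the $2k$ measurements $Vx$. It has width $p\le(2k)^cn$, the matrix $C$ has at most $(2k)^c$ rows, and both matrices are computable in time polynomial in $n$.*

Thus every $k$-sparse vector is the unique minimizer, given its first $2k$ moments, of the norm $\|x\|_*=\min\{\|z\|_1+\|Cz\|_1:Xz=x\}$. There is no condition on signs, magnitudes or separation. No decoder can use fewer measurements. Since $X$ must be onto, the width is optimal up to the factor $(2k)^c$.

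The next theorem concerns the unmodified program (2).

**Theorem 4.3.** *Let $A$ be a real matrix of rank at least $(2k)^c$ whose row space contains the rows of $V$. Then there is a layer of width at most $(2k)^cn$ for which (2) recovers every $k$-sparse vector.*

For instance, let $A$ consist of the first $m$ moments. With a layer, $m=(2k)^c$ suffices for every $n$. Without one, recovery of $e_1-e_2$ already requires $m^2\ge(n-1)/2$. Indeed, duality gives a polynomial $f$ of degree below $m$ with $|f|\le1$ on $\{1,\dots,n\}$ and $f(1)=-f(2)=1$. The maximum $M$ of $|f'|$ on $[1,n]$ is then at least $2$, while Markov's inequality gives $M\le\frac{2m^2}{n-1}(1+M/2)$.

Finally, we characterize the matrices that admit a small program.

**Theorem 4.4.** *Let any $2k$ columns of $A\in\mathbb Z^{m\times n}$ be independent, and let $\Lambda$ be minimal in (4). Let $L$ be the least size of a Boolean locator. Let $P$ be the least bit size of a rational pair $(X,C)$ that recovers all $k$-sparse vectors. Then each of $L$ and $P$ is bounded by a fixed polynomial in the other and in the bit size of $A$.*

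These are statements about exact arithmetic. The exponent $c$ is large, and the columns of $X$ have very different lengths, so they must not be normalized as in the algorithms of [23]. We make no claim of numerical stability. Stability in $\ell_1$ with an absolute constant requires order $k\log(n/k)$ rows for any decoder [6].

Theorem 4.2 is optimal for all $k$. Theorem 4.3 goes below the bound $k\log(n/k)$ only when $\log n$ exceeds a power of $k$. We do not know whether (2) alone can succeed with $O(k)$ rows and polynomial width.

## 5 Proof of the Main Results

Section 5.1 provides two elementary $\ell_1$-problems, and Section 5.2 uses the first to construct $\mathrm{Candidates}$. Section 5.3 combines them into the main results. Section 5.4 verifies the locator for $V$, and Section 5.5 contains two auxiliary lemmas.

### 5.1 Staged $\ell_1$-Programs

A *staged program* with input $b$ has blocks of variables $z_1,\dots,z_N$ and constraints
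$$B_gz_g=\text{a linear function of }(b,z_1,\dots,z_{g-1}),\qquad g=1,\dots,N,$$
where each $B_g$ has full row rank. We abbreviate the constraints by $Bz=Jb$. A *solution* is a feasible $z$ for which $(\|z_1\|_1,\dots,\|z_N\|_1)$ is lexicographically minimal.

Every admissible choice of the first blocks extends to a feasible point. Hence solutions exist and have the following property.

**(P)** For $g\le h$ and fixed $z_1,\dots,z_{g-1}$, the vector $(\|z_g\|_1,\dots,\|z_h\|_1)$ is lexicographically minimal subject to the constraints of stages $g,\dots,h$.

An *activation* is a continuous, compactly supported, piecewise linear function $f:\mathbb R\to\mathbb R$. We read $\sigma f(t/\sigma)$ as $0$ when $\sigma=0$.

**Lemma 5.1.** *Let $f$ be an activation with breakpoints $\alpha_1<\dots<\alpha_s$, $s\ge2$. There is a stage with two constraints, $s$ variables and right hand side $(\sigma,t)$, such that a fixed linear function of its minimizer equals $\sigma f(t/\sigma)$.*

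*Proof.* Choose an integer $K>\max_i\alpha_i^2$ and put $v_i=(1,\alpha_i)/(K+\alpha_i^2)$. The constraint is $\sum_iz_iv_i=(\sigma,t)$, and the output is $\sum_iz_if(\alpha_i)/(K+\alpha_i^2)$.

The inner product of $(K-\alpha_i^2,2\alpha_i)$ with $v_j$ equals
$$1-\frac{(\alpha_j-\alpha_i)^2}{K+\alpha_j^2}.$$
This is $1$ for $j=i$ and lies in $(-1,1)$ otherwise. Thus $v_1,\dots,v_s,-v_1,\dots,-v_s$ are the vertices of a convex polygon, in cyclic order. The $\ell_1$-minimizer uses only the endpoints of an edge whose cone contains $(\sigma,t)$.

On the edges $\pm[v_i,v_{i+1}]$, the output is $\sigma f(t/\sigma)$ by linear interpolation. On the edges $\pm[v_s,-v_1]$, it is zero because $f(\alpha_1)=f(\alpha_s)=0$. There we have $\sigma=0$ or $t/\sigma\notin(\alpha_1,\alpha_s)$, so zero is the correct value. ∎

The second stage turns power sums into a box. It uses the argument for non-negative recovery from [9, 12].

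**Lemma 5.2.** *Let $|T|\le k$ and $\omega\in\mathbb R$. Minimize $\|z'\|_1+\|z''\|_1$ over $z',z''\in\mathbb R^n$ subject to*
$$\sum_j(z'_j+z''_j)\,j^l=\omega\,\pi(T)_l,\qquad l=0,\dots,2k.$$
*As $(z',z'')$ ranges over the minimizers, $z'-z''$ ranges over the box $\{u:|u_j|\le|\omega|1_T(j)\}$.*

*Proof.* If the right hand side vanishes, the claim is clear. Otherwise we may assume $\omega>0$ by symmetry. The constraint for $l=0$ bounds the objective below by $\omega|T|$, with equality exactly if $z',z''\ge0$. Equality is attained at $(\omega1_T,0)$.

For a minimizer, combine the constraints with the coefficients of $\prod_{i\in T}(t-i)^2$. This shows that the non-negative vector $z'+z''$ is supported on $T$. Independence of the corresponding columns gives $z'+z''=\omega1_T$. Conversely, every splitting of $\omega1_T$ into two non-negative parts is a minimizer. ∎

The constraints in Lemma 5.2 have full row rank because $n>2k$.

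### 5.2 Continuous Rounding

A *network* is a sequence of units, each of which applies an activation to an affine combination of the inputs and of earlier units. Its outputs are linear combinations of units. On a bounded range, $t\mapsto t_+=\max(t,0)$ agrees with an activation, so we may use it there.

**Lemma 5.3.** *Given a locator of size $G$ in base $Q$, there are networks $F_0,\dots,F_m$, each with $O(G)$ units of $O(Q^3)$ breakpoints, with the following properties for every $k$-sparse $y$.*

1. *For each $\tau$, we have $F_\tau(Ay)=\nu\,\pi(T)$ for some $\nu\in[0,1]$ and $T\subseteq\operatorname{supp}y$.*
2. *If $\|Ay\|_\infty\le1$, then for some $\tau$ we have $\nu=1$ and $T$ satisfies (5).*

*Proof.* Let $\beta=Ay$ be the input, let $\gamma=1/(4m+4)$, and put
$$\xi_l=\frac{\beta_l+2}{\delta}+\frac{\tau}{m+1}.$$

*Digits.* For $0\le i<W$, let $E_i(\gamma)$ be the set of $t\in(0,Q^{i+1})$ at distance at least $\gamma$ from $Q^i\mathbb Z$. Choose activations $f_i$ and $h_i$ with $O(Q)$ breakpoints such that

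- $f_i(t)=\lfloor t/Q^i\rfloor$ on $E_i(\gamma)$;
- $0\le h_i\le1$, with $h_i=1$ on $E_i(2\gamma)$ and $h_i=0$ outside $E_i(\gamma)$.

For each $l$, start with $t=\xi_l$. For $i=W-1,\dots,0$, compute $f_i(t)$ and $h_i(t)$, and then replace $t$ by $t-Q^if_i(t)$. Set
$$\nu=\Big(1-\sum(1-h)\Big)_+,$$
where the sum runs over all $mW$ computed values of the functions $h_i$.

If $\nu>0$, all these values are positive. By downward induction on $i$, the values of the $f_i$ are then the exact digits of $N_l=\lfloor\xi_l\rfloor\in[0,Q^W)$. These integers satisfy $|\delta N_l-2-\beta_l|\le\delta$.

*The locator.* A gate on the digits $d,d',d''$ is realized by applying an interpolating activation to $d+Qd'+Q^2d''$. We feed the extracted digits into these gates. If $\nu>0$, they produce the digits of $\pi(T)$ for a set $T$ satisfying (5).

*Multiplication by $\nu$.* Let $\varphi$ be the activation that interpolates $\varphi(2d)=0$ and $\varphi(2d+1)=d$ for $0\le d<Q$ and vanishes outside $[0,2Q]$. For each output digit $d$, compute $a=\varphi(2d+\nu)\in[0,Q]$ and then
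$$a-(a-Q\nu)_+=\min(a,Q\nu).$$
If $\nu>0$, then $d$ is an integer and the result is $\nu d$. If $\nu=0$, the result is zero for every real $d$. Summing with powers of $Q$ gives $\nu\pi(T)$, where we take $T=\emptyset$ if $\nu=0$. This proves the first claim.

If $\|\beta\|_\infty\le1$, then every $\xi_l$ lies in $(0,Q^W)$. For each $l$, at most one shift $\tau$ puts $\xi_l$ at distance less than $2\gamma$ from $\mathbb Z$. One of the $m+1$ shifts therefore avoids this for all $l$. For this shift, all remainders $t$ have the fractional part of their $\xi_l$, so all values of the $h_i$ equal $1$ and $\nu=1$. ∎

We define $\mathrm{Candidates}(r)$ through the vectors
$$r_l\,F_\tau(r/r_l)=\omega\,\pi(T),\qquad \omega=r_l\nu,\qquad 1\le l\le m,\quad 0\le\tau\le m, \tag{7}$$
with $(\omega,T)=(0,\emptyset)$ if $r_l=0$. Lemma 5.3, applied to $y/r_l$, gives (C1). Choosing $l$ with $|r_l|=\|r\|_\infty$ gives (C2).

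A staged program computes (7) with one stage of Lemma 5.1 per unit, always with $\sigma=r_l$. Inductively, each stage outputs $\sigma$ times the value of its unit. Its right hand side $t$ is $\sigma$ times an affine combination, which is *linear* in $r$ and in the earlier outputs. If $\sigma=0$, all outputs vanish, as required.

### 5.3 Proof of the Algorithms

**Lemma 5.4.** *If $x$ is $k$-sparse and $b=Ax$, then Algorithm 1 returns $x$, whichever minimizers are chosen.*

*Proof.* Let $S=\operatorname{supp}x$. If $u$ is supported in $S$, so is $x-u$, and by (C1) so are the next $w$ and the next $u$. Hence all iterates are supported in $S$.

Order the indices so that $|x_{j_1}|\ge|x_{j_2}|\ge\cdots$. We claim that after round $\rho$,
$$w_{j_i}\ge|x_{j_i}|\qquad\text{for }i\le\rho. \tag{8}$$
This holds for $\rho=0$ with $w=0$. Since $w$ at least doubles in each round, only $j=j_\rho$ needs attention, and we may assume $a=|x_j|>0$.

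Let $u$ be the iterate after round $\rho-1$, and put $y=x-u$. By induction, the restriction of $x$ to $\{j_1,\dots,j_{\rho-1}\}$ lies in the box over which $u$ is optimal. The remaining entries of $x$ have magnitude at most $a$. Thus (4) gives
$$\|Ay\|_\infty\le\|Ay\|_1\le\Lambda a.$$

If $|u_j|\ge a/2$, then the old $w_j$ is at least $a/2$, and doubling proves (8). Otherwise
$$|y_j|\ge a/2\ge\eta\|Ay\|_\infty.$$
By (C2) and (4), some new pair has $j\in T$ and $|\omega|=\|Ay\|_\infty\ge a/(2\Lambda)$. Again the new $w_j$ is at least $a$.

After round $k$ the box contains $x$, so $Au=b$. As $x-u$ is supported in $S$, (4) yields $u=x$. ∎

*Proof of Proposition 4.1.* We write Algorithm 1 as a staged program. The first residual is $r=b$. Round $\rho$ consists of the following stages, in this order.

1. The stages that compute the vectors (7) from the current residual.
2. A new stage from Lemma 5.2 for each vector (7) of rounds $1,\dots,\rho$. Let $u=2^\rho\Lambda\sum(z'-z'')$, summed over these new stages.
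3. A stage with variable $r\in\mathbb R^m$ and constraint $r=b-Au$.

Consider a solution for $b=Ax$, and argue by induction over the rounds. By (P) and Lemma 5.1, the stages in step 1 compute (7). The right hand sides of the stages in step 2 do not depend on each other's variables. By Lemma 5.2, their minimizers produce exactly the vectors $u$ in the box $|u_j|\le w_j$. Property (P) for steps 2 and 3 together shows that $u$ minimizes $\|b-Au\|_1$ over this box.

Thus every solution is a run of Algorithm 1. The final $u$ is a linear function $Uz$ of the variables, and Lemma 5.4 shows that $Uz=x$ for every solution.

We now apply Lemma 5.7 below and multiply its weights by $\|U\|_{1\to1}$. We obtain a positive diagonal matrix $D$, constant on each block, and a number $d_0>0$ such that
$$\|Dz\|_1+d_0\|Bz-Jb\|_1\ge\|D\bar z\|_1+\|Uz-x\|_1\qquad\text{for all }z.$$
Here $\bar z$ can be any fixed solution, because all solutions have the same block norms. Set
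$$X=UD^{-1},\qquad C=d_0(B-JAU)D^{-1},\qquad z^*=D\bar z.$$
Then $Xz^*=x$ and $Cz^*=0$. If $AUz=b$, then $Bz-Jb=(B-JAU)z$, so the last inequality is (6) for the vector $Dz$.

Each round has $O(m^2G)$ stages with $2$ rows and $O(Q^3)$ variables. It also has $O(km^2)$ stages with $2k+1$ rows and $2n$ variables, and one residual stage. This gives the bounds on $m_0$ and $p$. All coefficients are explicit rational numbers of polynomial bit size. ∎

*Proof of Theorem 4.2.* Apply Proposition 4.1 with $m=2k$ to the locator of Lemma 5.5 below, for which $G=(2k)^{O(1)}$ and $Q^3\le64n$. ∎

*Proof of Theorem 4.3.* Let $(X,C)$ be the pair just constructed for $V$, and enlarge $c$ so that $(2k)^c\ge2k+m_0$. The feasible set $\{z:AXz=Ax\}$ of any layer depends only on the row space of $A$. We may therefore assume that $A$ has independent rows and consists of $V$ followed by a matrix $A'$. Pad $C$ with zero rows until it has as many rows as $A'$.

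Choose $R$ with $VR=0$ and $A'R=I$, and define
$$\tilde X=X+\lambda RC,\qquad\lambda=2\|A'\|_{1\to1}.$$
The constraint $A\tilde Xz=Ax$ is equivalent to
$$VXz=Vx\qquad\text{and}\qquad\lambda Cz=A'(x-Xz).$$
For every feasible $z$ we thus have $\|Cz\|_1\le\frac12\|Xz-x\|_1$, and (6) gives
$$\|z\|_1\ge\|z^*\|_1+\tfrac12\|Xz-x\|_1.$$
The vector $z^*$ is feasible. Hence every minimizer has $Xz=x$, then $Cz=0$, and finally $\tilde Xz=x$. ∎

*Proof of Theorem 4.4.* Proposition 4.1 with $Q=2$ bounds $P$ in terms of $L$.

Conversely, let $(X,C)$ recover all $k$-sparse vectors. Given $\tilde b$, let $\tilde z$ minimize $\|z\|_1+\|Cz\|_1$ subject to $\|AXz-\tilde b\|_\infty\le\delta$. Suppose that $y$ is $k$-sparse with $\|Ay-\tilde b\|_\infty\le\delta$. Then the objective at $\tilde z$ is at most the optimal value of (3) for $b=Ay$, and $\tilde z$ violates the constraints of (3) by at most $2\delta$.

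After introducing variables for the absolute values, the minimizers of (3) are described by a system of linear inequalities whose matrix does not depend on $y$. Hoffman's bound [14] states that the distance to the solution set of a feasible system is at most a constant $H$ times the largest violation. The constant depends only on the matrix, and $\log H$ is polynomial in its bit size [7]. Therefore
$$\|X\tilde z-y\|_\infty\le2H\|X\|\delta,$$
which is at most $\eta/3$ for a polynomial number $W$ of digits. Linear programming, thresholding and the computation of $\pi(T)$ take polynomial time, so they give a Boolean locator of polynomial size. ∎

### 5.4 Feasibility of the Assumptions

**Lemma 5.5.** *Let $Q=2\lceil n^{1/3}\rceil$ and $W=6k(6k+8)$. Then Algorithm 2 is a locator for $(V,k)$, computed by a digit circuit of size $(2k)^{O(1)}$ in base $Q$.*

*Proof.* We have $36\le\Lambda\le Q^{6k}$, so $\delta\le4\Lambda^{-6k-8}\le\theta_{k+1}$. For every $\theta=\theta_i$ with $i\le k$, it follows that
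$$2k\delta\le\Lambda\delta\le\theta\Lambda^{-5}.$$
Let $y$ be $k$-sparse with $\|Vy-\tilde b\|_\infty\le\delta$. We use the bounds of Lemma 5.6 below and write $H_s(y)=((Vy)_{a+a'})_{a,a'<s}$. Note that $\|\tilde H-H_s(y')\|\le\|\tilde b-Vy'\|_1$ for every $y'$.

*Every pair that passes gives a correct output.* By tests 2 and 3, the first $k$ moments of the $k$-sparse vector $(q(j)y_j)_j$ are at most
$$2\theta\Lambda^{-4}+\Lambda\delta\le3\theta\Lambda^{-4}$$
in magnitude. Hence $|q(j)y_j|\le3\theta\Lambda^{-3}$ for all $j$. Let $T$ be the set of roots of $q$ in $\operatorname{supp}y$. Since $q(j)$ is an integer,
$$|y_j|\le3\theta\Lambda^{-3}<\eta\qquad\text{for }j\notin T.$$
This proves (5).

It also gives $\|\tilde b-Vy_T\|_1\le4\theta\Lambda^{-2}$. By test 1,
$$\|\tilde H^{-1}\|\,\|\tilde H-H_s(y_T)\|\le8/\Lambda<1.$$
So $H_s(y_T)$ is invertible, which forces $|T|\ge s$. Thus $q=\prod_{j\in T}(t-j)$, and the output is $\pi(T)$.

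*Some pair passes if $\|y\|_\infty\ge\eta$.* One of the $k+1$ intervals $(\theta_{i+1},\theta_i)$, $0\le i\le k$, contains none of the magnitudes $|y_j|$. For this $i$, let $\theta=\theta_i$, $T=\{j:|y_j|\ge\theta\}$ and $s=|T|\ge1$. Then
$$\|\tilde b-Vy_T\|_1\le2\theta\Lambda^{-5},\qquad\|H_s(y_T)^{-1}\|\le\Lambda/\theta.$$
Test 1 follows by a Neumann series.

The coefficients of $q_T=\prod_{j\in T}(t-j)$ have absolute sum at most $(n+1)^k\le\Lambda$. They annihilate the consecutive moments of $y_T$, so they satisfy the inequalities of test 3. For $l<s$, these inequalities bound the residual of the linear system in test 2. Its solution therefore differs from the coefficients of $q_T$ by at most
$$(2\Lambda/\theta)(2\theta\Lambda^{-4})<\tfrac12.$$
Rounding gives $q=q_T$, and the pair passes. Consequently, if no pair passes, then $T=\emptyset$ satisfies (5).

*Size.* After clearing denominators, the data and thresholds are integers with $O(k^2)$ digits. We compute the determinant and adjugate of each $\tilde H$ by the Faddeev–LeVerrier recursion, which has no branches. A zero determinant is flagged and replaced by $1$. The whole algorithm is then a fixed sequence of $(2k)^{O(1)}$ additions, multiplications, divisions with remainder, comparisons and selections, on integers with $(2k)^{O(1)}$ digits.

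The classical multi-digit algorithms [16, Section 4.3.1] perform each such operation with polynomially many operations on at most three digits. Their count does not depend on the base. Their data-dependent shifts and corrections are implemented by selection gates. ∎

### 5.5 Technical Lemmas

**Lemma 5.6.** *Let $\Lambda=(2n)^{2k}$ and let $y$ be $k$-sparse. Then*
$$\|y\|_\infty\le\Lambda\max_{l<k}|(Vy)_l|,\qquad\|Vy\|_1\le\Lambda\|y\|_\infty.$$
*If $y$ has exactly $s\geq1$ non-zero entries, all of magnitude at least $\theta$, then $\|H_s(y)^{-1}\|\le\Lambda/\theta$.*

*Proof.* Let $S=\operatorname{supp}y$, $s=|S|$ and $V_S=(j^l)_{l<s,\,j\in S}$. The rows of $V_S^{-1}$ are the coefficient vectors of the Lagrange polynomials $\prod_{i\in S\setminus\{j\}}(t-i)/(j-i)$. Each has absolute sum at most $(n+1)^{k-1}$, which proves the first bound. The second follows from $2k^2n^{2k-1}\le\Lambda$. Finally, $H_s(y)=V_S\operatorname{diag}(y_S)V_S^T$, so
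$$\|H_s(y)^{-1}\|\le k(n+1)^{2k-2}/\theta\le\Lambda/\theta.\qquad∎$$

Lexicographic objectives can be replaced by weighted ones [20]. We need a version with a growth estimate that is uniform in the right hand side.

**Lemma 5.7.** *For every staged program with rational coefficients there are weights $d_0,\dots,d_N>0$, computable in polynomial time, with the following property. For all real $b$ and $z$, some solution $\bar z$ for the input $b$ satisfies*
$$d_0\|Bz-Jb\|_1+\sum_{g=1}^Nd_g\|z_g\|_1\ge\sum_{g=1}^Nd_g\|\bar z_g\|_1+\|z-\bar z\|_1.$$

*Proof.* Add a block $z_0=Jb-Bz$ with highest priority, and split all blocks into positive and negative parts. This turns $z$ into a point $\zeta$ of the polyhedron
$$\{\zeta\ge0:\hat B\zeta=Jb\},\qquad\hat B=[I,-I,B,-B].$$
Let $\kappa(\zeta)\in\mathbb R^{N+1}$ list the sums of the entries in each block. The lexicographic minimizers of $\kappa$ are exactly the split solutions of the staged program, with $z_0=0$. Let $\bar\zeta$ be one that is closest to $\zeta$ in $\ell_1$.

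Every vector in $\ker\hat B$ is a non-negative combination of kernel vectors of minimal support whose non-zero entries agree with it in sign [19]. By Cramer's rule, these can be taken to be integer vectors of $\ell_1$-norm at most an explicit $\Gamma$ of polynomial bit size. Write
$$\zeta-\bar\zeta=\sum_i\lambda_ih_i,\qquad\lambda_i>0,$$
in this way. The sign condition implies that each $\bar\zeta+\lambda_ih_i$ is feasible and strictly closer to $\zeta$ than $\bar\zeta$ is. It is therefore not a minimizer, so the first non-zero entry of the integer vector $\kappa(h_i)$ exists and is positive.

Put $d_g=(2\Gamma)^{N+1-g}$. If this first entry has index $g$, then
$$\langle d,\kappa(h_i)\rangle\ge d_g-\Gamma\frac{d_g}{2\Gamma}\ge\Gamma\ge\|h_i\|_1.$$
Multiplying by $\lambda_i$ and summing gives $\langle d,\kappa(\zeta)-\kappa(\bar\zeta)\rangle\ge\|\zeta-\bar\zeta\|_1\ge\|z-\bar z\|_1$. ∎
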